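\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Imp}{\mathrm{Imp}}

\title{Limits of prediction assessment for recurrent event models with internal covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With external covariates, Bouaziz's prediction criterion ranks recurrent event models by their imprecision, the mean squared error of their cumulative rate. We determine how much of this property survives when covariates are internal, as are past events or a patient's biomarkers. We integrate the imprecision over time and assume bounded rates and counts, independent censoring and positivity, but no smoothness. Suppose that the best of finitely many models has imprecision at most $\varepsilon$. In the worst case, and with an arbitrarily large test sample, the best guarantee for the selected model has order $\sqrt\varepsilon$. It is attained by comparing the models in pairs. If each model is scored separately, by averaging a loss of its predictions over patients, the best guarantee has order $1/\log^2(1/\varepsilon)$, and the loss must be tuned to $\varepsilon$. Indeed, predictions and outcomes can have exactly the same joint distribution for two models whose imprecisions are this far apart. If the loss must also be minimised by the true model, no guarantee tends to zero with $\varepsilon$. The lower bounds hold without censoring, and the upper bounds need no censoring model.
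\end{abstract}

\section{Introduction}

A regression model for recurrent events, such as repeated hospitalisations, turns the covariate history of a patient into a cumulative event rate. When several models have been fitted, one would like a test sample to reveal which is closest to the truth. For a single event, this is the role of the Brier score~\cite{graf,gerds}. Bouaziz~\cite{bouaziz} extended that score to recurrent events. Given a consistent estimator of the censoring distribution, his criterion converges to the imprecision of the model plus an inseparability term common to all models. In large samples it therefore selects the most precise candidate, even if every candidate is wrong.

These results concern external covariates~\cite{kp}, recorded over the whole study period. Many useful predictors are internal: they respond to the events, or can only be measured while the patient is alive. One can freeze them at a landmark time and assess predictions made from there~\cite{schoop}. One can also integrate them out, as is done with prior counts in the data analysis of~\cite{bouaziz}. A different aim is to assess the curve obtained by updating the model along the patient's history. For a single event, for instance, Yao et al.~\cite{yao} measure the integrated squared error of such curves and tune their method with a Brier score.

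In this paper we ask how far the results of~\cite{bouaziz} extend to the cumulative rate along an internal history. Suppose that one candidate has imprecision at most $\varepsilon$. Under the boundedness and censoring conditions of Assumption~\ref{as:1} below, the imprecision that can be guaranteed for the selected model, uniformly over distributions and for a large test sample, has the following order.
\begin{center}
\begin{tabular}{|l|l|c|l|}
\hline
Covariates & Method & Guarantee & Source\\
\hline
External & Bouaziz's criterion, censoring law known & $\varepsilon$ & \cite{bouaziz}\\
Internal & Best procedure of any kind & $\sqrt\varepsilon$ & Props.~\ref{p:1}, \ref{p:2}\\
Internal & Best loss applied to each model separately & $1/\log^2(1/\varepsilon)$ & Props.~\ref{p:3}, \ref{p:4}\\
Internal & Any such loss that is proper & $1$ & Prop.~\ref{p:5}\\
\hline
\end{tabular}
\end{center}
In the last two rows, the loss sees a model only through its predictions for the patient at hand, and a tie between a good and a poor model counts as a failure.

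The closest earlier results that we know concern sequential calibration. There, a forecaster can improve its score by offsetting its past errors~\cite{qiao,haghtalab}, and there are lower bounds on the resulting lack of truthfulness~\cite{gokul}. Those works ask whether the true model has the best score. In our setting this is easy to arrange, with the likelihood or another proper score for intensities~\cite{dawid,reynaud}. Our question is whether a \emph{nearly} true model can be recognised. To our knowledge, neither the square root law nor the logarithmic law has been obtained for this problem. Two tools in our lower bounds are borrowed. The first hides information in an irregular function of a baseline covariate, as in Robins and Ritov~\cite{robins}. The second is the logarithmic growth of the norm of triangular truncation~\cite{kwapien}, which suggested the Gaussian construction of Lemma~\ref{l:1}.

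Section~\ref{s:2} gives the framework and introduces two new criteria. Section~\ref{s:3} states the results. Section~\ref{s:4} relates them to the criterion of~\cite{bouaziz}. The proofs are in the Appendix.

\section{Prediction criteria with internal covariates}\label{s:2}

\subsection{The general framework}

Time is scaled so that the study ends at $1$. A patient has a counting process $N^*$ and a multivariate covariate process $X$, which may include $N^*$ itself and the vital status. Let $\mathcal F_t=\sigma(X(u):u\le t)$. The true rate is a predictable process $\lambda^*$ such that $\E\int_0^1 H\,dN^*=\E\int_0^1 H\lambda^*\,du$ for every bounded predictable $H$. A \emph{model} is a measurable rule that computes a rate $\lambda(u)$ from the path of $X$ on $[0,u)$. We refer to a model by its cumulative rate $\mu$, and set
\[
\mu(t)=\int_0^t\lambda(u)\,du,\qquad \mu^*(t)=\int_0^t\lambda^*(u)\,du,\qquad
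\Imp(\mu)=\E\|\mu-\mu^*\|^2,
\]
where $\|f\|^2=\int_0^1f(t)^2dt$.

If $X$ is external, then $\mu^*(t)=\E[N^*(t)\mid\mathcal F_t]$, and $\Imp$ is the imprecision term of~\cite{bouaziz} integrated over time. If $X$ includes $N^*$, this conditional expectation is just $N^*(t)$ and is no longer a useful target. The cumulative rate remains meaningful: it is the compensator of $N^*$, the expected count in the usual observed-minus-expected residual.

Let $C$ be the censoring time, $Y(u)=I(C\ge u)$ and $N(t)=N^*(t\wedge C)$. The record $O$ of a patient consists of $X$ and $N$ until the end of follow-up. A terminal event $T^*$, if present, is recorded in $X$ and ends follow-up, and all rates vanish after it. Our criteria do not need $C$ once $T^*$ has been observed. The test sample consists of $n$ independent records. The candidate models are fixed, for example by conditioning on an independent training sample.

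\begin{assum}\label{as:1}
There are constants $b,B\ge1$ and $0<c\le1$ such that:
\begin{enumerate}
\item the true rate and the rates of the models lie in $[0,b]$, and $N^*(1)\le B$;
\item $\E\int_0^1H\,dN=\E\int_0^1HY\lambda^*\,du$ for every bounded predictable $H$;
\item $\mathbb P[C\ge1\mid\mathcal F_1]\ge c$ almost surely.
\end{enumerate}
\end{assum}
The second condition is independent censoring. It holds, for instance, if $C$ is independent of $(X,N^*)$ given $X(0)$. All the examples in our lower bounds are uncensored and satisfy Assumption~\ref{as:1} with $b=B=c=1$. They therefore apply for all values of these constants.

\subsection{Comparing models in pairs}

For two models $\mu$ and $\nu$, let $\bar\lambda$ be the average of their rates. The contribution of one patient in favour of $\mu$ is
\begin{equation}\label{eq:s}
s(\mu,\nu)=4\int_0^1(1-u)\{\mu(u)-\nu(u)\}\{dN(u)-Y(u)\bar\lambda(u)\,du\}.
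\end{equation}
Let $\widehat S(\mu,\nu)=-\widehat S(\nu,\mu)$ be its average over the test sample. Among $\mu_1,\dots,\mu_M$, we select
\begin{equation}\label{eq:select}
\widehat\mu\in\operatorname*{argmin}_{\mu\in\{\mu_1,\dots,\mu_M\}}\ \max_{1\le j\le M}\widehat S(\mu_j,\mu).
\end{equation}
This way of combining antisymmetric comparisons comes from $\rho$-estimation~\cite{baraud}.

\subsection{Scoring one model at a time}

An \emph{individual criterion} has the form
\[
L(\mu)=\E\,\ell\big((\lambda(u))_{u\le C\wedge1},\,O\big),
\]
with small values preferred. The loss $\ell$ may use the whole record and the whole predicted path of the patient. It may not use competing models, or evaluate the model on other histories. We assume that $L$ takes values in $(-\infty,+\infty]$ and is finite when the predicted rate is bounded away from zero during follow-up. The criterion is \emph{proper} if $L(\mu^*)\le L(\mu)$ for all distributions and models satisfying Assumption~\ref{as:1}.

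Without censoring, the criterion of~\cite{bouaziz} is an individual criterion. So are the negative log-likelihood and the least squares contrast $\E[\int Y\lambda^2du-2\int\lambda\,dN]$, both of which are proper.

We will use a modification of the last contrast. For $0<\varepsilon\le2^{-10}$, put $\Omega=\varepsilon^{-1/10}$ and
\[
Jf(t)=\pi f(t)+\int_0^t\frac{e^{-(t-u)}-e^{-\Omega(t-u)}}{t-u}\,f(u)\,du.
\]
Writing $J^2$ for this operator applied twice, we define
\begin{equation}\label{eq:L}
L_\varepsilon(\mu)=\E\int_0^1(J^2\lambda)(u)\,\{Y(u)\lambda(u)\,du-2\,dN(u)\}.
\end{equation}
The operator $J$ gives extra weight to slowly varying errors in the rate, which are the ones that accumulate, and it never looks into the future.

\section{Theoretical results}\label{s:3}

The first result applies to every use of the test sample. A \emph{procedure} is any measurable, possibly randomised, rule that returns a model. It has full knowledge of the candidates and need not return one of them.

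\begin{proposition}\label{p:1}
For every $0<\varepsilon\le1/400$ there are two models $\mu_1,\mu_2$ with the following properties. The distributions considered are uncensored, with $b=B=1$.
\begin{enumerate}
\item For every $n$ and every procedure $\widehat\mu$, there is a distribution under which
\[
\min\{\Imp(\mu_1),\Imp(\mu_2)\}\le\varepsilon\qquad\text{and}\qquad \E\,\Imp(\widehat\mu)\ge\frac{\sqrt\varepsilon}{140}.
\]
\item No function of $O$ has expectation $\Imp(\mu_1)-\Imp(\mu_2)$ under every distribution.
\end{enumerate}
\end{proposition}

By the second part, no loss has an imprecision/inseparability decomposition for general internal covariates. By the first, no procedure comes uniformly within a constant factor of the best candidate, even up to a remainder that vanishes as $n\to\infty$. The next result shows that the square root is the correct order.

\begin{proposition}\label{p:2}
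Under Assumption~\ref{as:1}, for every $0<\alpha<1$, the model selected by~\eqref{eq:select} satisfies, with probability at least $1-\alpha$,
\[
\Imp(\widehat\mu)\le\frac{322\,b}{c}\sqrt{\min_{j}\Imp(\mu_j)}+\frac{1088\,b(B+b)}{c}\,\frac{\log(M/\alpha)}{n}.
\]
\end{proposition}

Integrating this tail bound gives a bound of the same order in expectation. The procedure has no tuning parameter and does not estimate the censoring distribution.

We now turn to individual criteria, for which the obstruction is much stronger.

\begin{proposition}\label{p:3}
For every sufficiently small $\varepsilon>0$, there are an uncensored distribution and two models, with $b=B=1$, such that
\[
\Imp(\mu_1)\le\varepsilon,\qquad \Imp(\mu_2)\ge\frac1{52\log^2(1/\varepsilon)},
\]
and yet $(\lambda_1,N^*,T^*)$ and $(\lambda_2,N^*,T^*)$ have the same distribution. Here $\lambda_1,\lambda_2$ are the entire predicted rate paths. Given any individual criterion $L$, the example can be chosen so that, in addition, $L(\mu_2)\le L(\mu_1)$.
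\end{proposition}

The two models thus agree on every measure of calibration, discrimination or prediction error that is determined by the joint distribution of predictions and outcomes. The logarithmic order is again the correct one.

\begin{proposition}\label{p:4}
Let $0<\varepsilon\le2^{-10}$. Under Assumption~\ref{as:1}, if $\Imp(\nu)\le\varepsilon$ and $L_\varepsilon(\mu)\le L_\varepsilon(\nu)+b^2$, then
\[
\Imp(\mu)\le\frac{8\cdot10^4\,b^2}{c\,\log^2(1/\varepsilon)}.
\]
\end{proposition}

The slack $b^2$ allows for sampling error. The loss in~\eqref{eq:L} is bounded by $(\pi+\log\Omega)^2b(b+2B)$ in absolute value. By Hoeffding's inequality, the conclusion therefore holds with probability $1-\alpha$ for the empirical minimiser over $M$ models that include $\nu$, once $n$ exceeds a multiple of $\log^4(1/\varepsilon)\log(2M/\alpha)$ depending only on $b$ and $B$.

The criterion $L_\varepsilon$ depends on $\varepsilon$. The last result shows that this cannot be avoided, and that proper criteria give no guarantee that vanishes with $\varepsilon$.

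\begin{proposition}\label{p:5}
Let $L$ be a proper individual criterion. For every $\varepsilon>0$, there are an uncensored distribution and two models, with $b=B=1$, such that
\[
\Imp(\mu_1)\le\varepsilon,\qquad\Imp(\mu_2)\ge1/140,\qquad L(\mu_2)\le L(\mu_1).
\]
Moreover, there is no individual criterion $L$, proper or not, and function $\psi$ with $\psi(\varepsilon)\to0$ as $\varepsilon\to0$, for which $\Imp(\nu)\le\varepsilon$ and $L(\mu)\le L(\nu)$ always imply $\Imp(\mu)\le\psi(\varepsilon)$.
\end{proposition}

\section{Link with the mean squared error criterion}\label{s:4}

Without censoring, the criterion of~\cite{bouaziz} is $\mathrm{MSE}(t,\mu)=\E\{N(t)-\mu(t)\}^2$. Put $D=\mu-\nu$ and $R=N-(\mu+\nu)/2$. Integration by parts gives
\[
\mathrm{MSE}(t,\nu)-\mathrm{MSE}(t,\mu)=2\,\E[D(t)R(t)]=2\,\E\int_0^tD\,dR+2\,\E\int_0^tR\,dD.
\]
The first integral compares past predictions with new events. The second compares past events with new predictions, and a model with internal covariates can exploit it. The score~\eqref{eq:s} discards the second integral, doubles the first, and integrates over $t$.

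As an illustration, let $N$ be a Poisson process of rate $1$ with first event time $U$. Consider the Cox model $\lambda(u)=1+\theta I(U<u)$. Both $\E[\{N(1)-1\}(1-U)_+]=\int_0^1ue^{-u}du$ and $\E[(1-U)_+^2]$ equal $1-2/e$. Hence
\[
\mathrm{MSE}(1,\mu)-\mathrm{MSE}(1,\mu^*)=(1-2/e)(\theta^2-2\theta).
\]
The criterion is minimised at $\theta=1$, a spurious doubling of the rate after the first event. This does not contradict~\cite{bouaziz}, which excludes such covariates.

The example behind Proposition~\ref{p:3} also has a consequence for the original target of~\cite{bouaziz} with a terminal event, $\int_0^tS(u)\lambda^*(u\mid X(u))\,du$, where $S$ is the survival function and $\lambda^*$ is the rate among survivors. Suppose that the covariates are external, but that their recording stops at death. Then a lower bound of order $1/\log^2(1/\varepsilon)$ holds for individual criteria with this target too (see the end of Section~\ref{a:3}). The availability of covariates after death is thus a substantive assumption in~\cite{bouaziz}.

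\section{Conclusion}

The restriction to external covariates in~\cite{bouaziz} cannot be removed by a better choice of criterion. Under Assumption~\ref{as:1}, the best possible guarantee for the integrated imprecision is of square root order, and attaining it requires more than one average loss per model. The pairwise score~\eqref{eq:s} is a simple way to do so.

These are worst-case results, sharp up to constants that we have not tried to optimise. The examples use rapidly varying rates, and the distribution in Proposition~\ref{p:1} depends on $n$ through an irregular covariate effect. Better guarantees may hold under smoothness assumptions. Predictions made at baseline or at a fixed landmark time are not affected by our lower bounds.

\section{Appendix: proofs of the lower and upper bounds}

The upper bounds use the following fact. For any model $\nu$, the function $\eta=\mu^*-\nu$ satisfies $\eta(0)=0$ and $|\eta'|\le b$. Since $\eta(t)^2=2\int_0^t\eta\eta'$, we have
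\begin{equation}\label{eq:sup}
\sup_{t\le1}\eta(t)^2\le2b\int_0^1|\eta|,\qquad\text{and}\qquad\E\int_0^1|\eta|\le\sqrt{\Imp(\nu)}.
\end{equation}

The lower bounds share one construction. Given $0<\varepsilon\le1/400$, let $K=\lceil1/(2\sqrt\varepsilon)\rceil$ and $h=1/K$, so that
\[
\sqrt\varepsilon\le h\le2\sqrt\varepsilon\le1/10.
\]
Block $k$ is the interval $((k-1)h,kh]$, and $k(u)$ is the index of the block containing $u$. Take a random vector $\xi\in\{0,1\}^K$ and measurements $V_1,\dots,V_K$. Let $T^*$ be exponential with mean $1$ and independent of $(\xi,V)$. For $t\le1$, set
\[
N^*(t)=I(T^*\le t)\,\xi_{k(T^*)}.
\]
Thus a death in block $k$ counts as an event when $\xi_k=1$. The measurement $V_k$ is recorded at time $(k-1)h$ if the patient is alive. The covariate $X(t)$ consists of the last recorded measurement, $I(T^*\le t)$ and $N^*(t)$. There is no censoring.

For $q\in[0,1]^K$, define
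\[
\mu[q](t)=\int_0^tI(T^*\ge u)\,q_{k(u)}\,du=\sum_{k=1}^Kw_k(t\wedge T^*)\,q_k,
\]
where $w_k(t)$ is the length of the intersection of block $k$ with $[0,t]$. This is a model whenever each $q_k$ is a function of $V_1,\dots,V_k$. On $\{T^*\ge u\}$, a bounded predictable process has the form $H(u)=H_0(u,V_1,\dots,V_{k(u)})$. It follows that $\E\int H\,dN^*=\int_0^1e^{-u}\,\E[H_0\,\xi_{k(u)}]\,du$, and therefore
\begin{equation}\label{eq:truth}
\mu^*=\mu[p],\qquad p_k=\E[\xi_k\mid V_1,\dots,V_k].
\end{equation}

Finally, write $\xi^-=(1/2,\xi_1,\dots,\xi_{K-1})$ for $\xi$ delayed by one block. The weights satisfy $h\ge w_1\ge\dots\ge w_K\ge w_{K+1}:=0$. Summation by parts gives, at every time,
\begin{equation}\label{eq:lag}
\big|\mu[\xi]-\mu[\xi^-]\big|=\Big|\sum_{k=1}^K(w_k-w_{k+1})(\xi_k-\tfrac12)\Big|\le\frac h2\le\sqrt\varepsilon.
\end{equation}

\subsection{Proof of Proposition~\ref{p:1}}

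Let $Z$ be uniform on $\{1,\dots,m\}$ and let $V_k=(Z,\xi^-_k)$. The candidates are
\[
\mu_1=\mu[(1/2,\dots,1/2)],\qquad\mu_2=\mu[\xi^-].
\]
They do not depend on $m$. We consider two kinds of distributions.
\begin{itemize}
\item Under $P_0$, the vector $\xi$ is uniform on $\{0,1\}^K$ and independent of $Z$. By~\eqref{eq:truth}, $\mu^*=\mu_1$.
\item For a map $a:\{1,\dots,m\}\to\{0,1\}^K$, under $P_a$ we set $\xi=a(Z)$. By~\eqref{eq:truth}, $\mu^*=\mu[\xi]$, and by~\eqref{eq:lag}, $\Imp(\mu_2)\le\varepsilon$.
\end{itemize}
Restricting to the event $T^*>1$, we obtain
\begin{equation}\label{eq:walk}
\E_0\|\mu[\xi]-\mu_1\|^2\ge\frac1{4e}\int_0^1\sum_kw_k(t)^2\,dt=\frac1{4e}\Big(\frac h2-\frac{h^2}6\Big)\ge\frac h{12e}.
\end{equation}

Add to the test sample an independent patient, on whom $\widehat\mu$ is evaluated. Let $A$ be the event that the $n+1$ values of $Z$ are distinct, and choose $m$ so large that $\mathbb P[A]\ge0.95$. Draw $a$ uniformly among all maps. On $A$, the $n+1$ triples $(Z,\xi,T^*)$ then have the same joint distribution as under $P_0$.

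Let $r_0$ be the value of $\E\,\Imp(\widehat\mu)$ under $P_0$, and let $\bar r$ be its average over the distributions $P_a$. With all curves evaluated on the additional patient,
\begin{align*}
r_0+\bar r&\ge\E_0\Big[I(A)\big\{\|\widehat\mu-\mu_1\|^2+\|\widehat\mu-\mu[\xi]\|^2\big\}\Big]\\
&\ge\frac12\,\mathbb P[A]\;\E_0\|\mu[\xi]-\mu_1\|^2\ \ge\ \frac{0.95\,h}{24e}.
\end{align*}
Under one of these distributions the risk is thus at least $0.95\,h/(48e)\ge\sqrt\varepsilon/140$. This proves the first part.

For the second part, the law of one record under $P_0$ is exactly the average of its laws under the $P_a$. If $\Imp(\mu_1)-\Imp(\mu_2)$ were the expectation of a function of $O$, its value under $P_0$ would be the average of its values under the $P_a$. The former is at most $0$. By~\eqref{eq:lag} and~\eqref{eq:walk}, the latter is at least $h/(12e)-h^2/4$, which is positive because $h\le1/10$. \hfill$\square$

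\subsection{Proof of Proposition~\ref{p:2}}

Let $\nu$ be a best candidate and put $\varepsilon=\Imp(\nu)$. For a candidate $\mu$, write $D=\mu-\nu$, $\eta=\mu^*-\nu$ and
\[
d(\mu)^2=\E\int_0^1D(t\wedge C)^2\,dt.
\]
By positivity, $d(\mu)^2\ge\E\int_0^1YD^2\,du\ge c\,\E\|D\|^2$.

We first bound the mean of the score. The process $D$ is predictable, and $\lambda^*-\bar\lambda=\eta'-D'/2$. Independent censoring and Fubini's theorem give
\[
\E\,s(\mu,\nu)=\E\int_0^1\Big\{4\int_0^{t\wedge C}D\,(\eta'-D'/2)\,du\Big\}\,dt.
\]
For $r\le1$, we integrate by parts and use $|D'|\le b$, $4D\eta\le D^2/2+8\eta^2$ and~\eqref{eq:sup}:
\[
4\int_0^rD\,(\eta'-D'/2)=4D(r)\eta(r)-4\int_0^r\eta D'-D(r)^2\le-\frac{D(r)^2}2+20b\int_0^1|\eta|.
\]
Hence
\begin{equation}\label{eq:mean}
\E\,s(\mu,\nu)\le-d(\mu)^2/2+20b\sqrt\varepsilon.
\end{equation}

Next, the measure $dN+Y\bar\lambda\,du$ has mass at most $B+b$. With $v=4b(B+b)$, we get $|s(\mu,\nu)|\le v$ and, by the Cauchy--Schwarz inequality,
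\[
\E\,s(\mu,\nu)^2\le16(B+b)\,\E\int_0^1D^2\,(dN+Y\bar\lambda\,du)\le8v\,d(\mu)^2.
\]
We use Bernstein's inequality in the following form~\cite[Theorem 2.10]{blm}. If $|s|\le v$, the average of $n$ independent copies of $s$ exceeds $\E s+\sqrt{2x\,\E s^2/n}+vx/(3n)$ with probability at most $e^{-x}$. Take $x=\log(M/\alpha)$ and note that $4d\sqrt{vx/n}\le d^2/4+16vx/n$. By~\eqref{eq:mean} and a union bound, with probability at least $1-\alpha$,
\[
\widehat S(\mu_j,\nu)\le-d(\mu_j)^2/4+\rho\quad\text{for all }j,\qquad\text{where }\rho=20b\sqrt\varepsilon+17vx/n.
\]
On this event, antisymmetry and the definition of $\widehat\mu$ yield
\[
d(\widehat\mu)^2/4-\rho\le\widehat S(\nu,\widehat\mu)\le\max_j\widehat S(\mu_j,\widehat\mu)\le\max_j\widehat S(\mu_j,\nu)\le\rho.
\]
Therefore $\Imp(\widehat\mu)\le2\varepsilon+2d(\widehat\mu)^2/c\le2\varepsilon+16\rho/c$. The result follows since $\varepsilon\le b\sqrt\varepsilon$ and $c\le1$. \hfill$\square$

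\subsection{Proof of Proposition~\ref{p:3}}\label{a:3}

We need two sequences whose pasts are related in exactly the same way to the next term of the first sequence, but whose partial sums are far apart.

\begin{lemma}\label{l:1}
Let $\beta=1/(2+2\log K)$. There are jointly Gaussian centred vectors $\Phi,\Phi'\in\mathbb R^K$, with unit variances and a common covariance matrix $\Sigma$, such that $\Gamma_{jk}=\E[\Phi'_j\Phi_k]$ satisfies
\[
\Gamma_{jk}=\Sigma_{jk}\quad\text{if }j<k,\qquad\qquad\Gamma_{jk}\le\Sigma_{jk}-\beta^2\quad\text{if }j\ge k.
\]
\end{lemma}

\noindent\emph{Proof.} We use the fractional integration filter familiar from long-memory time series~\cite{hosking},
\[
(1-z)^{\beta-1}=\sum_{m\ge0}a_mz^m,\qquad a_m=\prod_{l=1}^m(1-\beta/l).
\]
For $0\le m\le K$ we have $a_m\ge1-\beta(1+\log K)=1/2$. Set $a_m=0$ for $m<0$, and let $\varphi(\omega)=(1-e^{i\omega})^{\beta-1}$ for $0<|\omega|\le\pi$.

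For $1/4\le r\le1$, we have $|1-re^{i\omega}|\ge2\sqrt r\,|\sin(\omega/2)|\ge|\omega|/\pi$. This bound, with dominated convergence as $r\to1$, gives
\[
\frac1{2\pi}\int_{-\pi}^\pi|\varphi|\le\frac1\beta,\qquad\frac1{2\pi}\int_{-\pi}^\pi\varphi(\omega)e^{-im\omega}\,d\omega=a_m\quad(m\in\mathbb Z).
\]
Since $1-e^{i\omega}$ has positive real part, $|\arg\varphi|\le(1-\beta)\pi/2$. Thus $\operatorname{Re}\varphi\ge|\varphi|\sin(\beta\pi/2)\ge\beta|\varphi|$. The even function $f=|\varphi|/(2\beta)$ then satisfies
\[
|f-\varphi|^2=f^2-2f\operatorname{Re}\varphi+|\varphi|^2\le f^2,\qquad\sigma^2:=\frac1{2\pi}\int_{-\pi}^\pi f\le\frac1{2\beta^2}.
\]
Define the real matrices
\[
\Sigma_{jk}=\frac1{2\pi\sigma^2}\int_{-\pi}^\pi f(\omega)e^{-i(j-k)\omega}\,d\omega,\qquad\Gamma_{jk}=\Sigma_{jk}-\frac{a_{j-k}}{\sigma^2}.
\]
Then $\Sigma_{kk}=1$, and the required relations between $\Gamma$ and $\Sigma$ hold. For $x,y\in\mathbb R^K$, put $\tilde x=\sum_jx_je^{-ij\omega}$ and define $\tilde y$ likewise. Because $|f-\varphi|\le f$,
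\[
x^\top\Sigma x+y^\top\Sigma y+2x^\top\Gamma y=\frac1{2\pi\sigma^2}\int_{-\pi}^\pi\Big\{f\,(|\tilde x|^2+|\tilde y|^2)+2\operatorname{Re}\big[(f-\varphi)\,\tilde x\,\overline{\tilde y}\big]\Big\}\,d\omega\ge0.
\]
So these matrices form a valid joint covariance for $(\Phi',\Phi)$. \hfill$\square$

\medskip
In the common construction, take
\[
\xi_k=I(\Phi_k>0),\qquad\zeta_k=I(\Phi'_k>0),\qquad V_k=(\xi_k,\zeta_k),
\]
and let $\mu_1=\mu[\xi^-]$ and $\mu_2=\mu[\zeta^-]$. By~\eqref{eq:truth} and~\eqref{eq:lag}, $\mu^*=\mu[\xi]$ and $\Imp(\mu_1)\le\varepsilon$.

\medskip\noindent\emph{Equality in distribution.} Condition on a value of $T^*$ in block $k$. Then $(\lambda_1,N^*)$ is a function of $(\Phi_1,\dots,\Phi_{k-1},\Phi_k)$, and $(\lambda_2,N^*)$ is the same function of $(\Phi'_1,\dots,\Phi'_{k-1},\Phi_k)$. By Lemma~\ref{l:1}, these two centred Gaussian vectors have the same covariance. If $T^*>1$, then $N^*=0$, and it is enough that $\Phi$ and $\Phi'$ have the same law.

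\medskip\noindent\emph{Imprecision of the second model.} By Sheppard's formula, two jointly Gaussian standard variables with correlation $\rho$ are both positive with probability $1/4+(\arcsin\rho)/(2\pi)$. The derivative of $\arcsin$ is at least $1$. For nonnegative $x_1,\dots,x_K$, it follows that
\begin{align}
\E\Big\{\sum_kx_k(\xi_k-\zeta_k)\Big\}^2&=\frac1\pi\sum_{j,k}x_jx_k(\arcsin\Sigma_{jk}-\arcsin\Gamma_{jk})\nonumber\\
&\ge\frac{\beta^2}\pi\sum_{j\ge k}x_jx_k\ \ge\ \frac{\beta^2}{2\pi}\Big(\sum_kx_k\Big)^2.\label{eq:far}
\end{align}
On $\{T^*>1\}$, the difference $\mu_1(t)-\mu_2(t)$ is such a sum, with $x_k=w_{k+1}(t)$ and $\sum_kx_k=(t-h)_+$. Integrating over $t$ and using the triangle inequality, we find
\[
\sqrt{\Imp(\mu_2)}\ge\frac{\beta(1-h)^{3/2}}{\sqrt{6\pi e}}-\sqrt\varepsilon.
\]
As $\varepsilon\to0$, we have $\beta\log(1/\varepsilon)\to1$. Since $6\pi e<52$, the stated bound holds for small $\varepsilon$.

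\medskip\noindent\emph{Losses that use the covariates.} For $\theta\in\{0,1\}^{2K}$, replace the recorded measurements by $V+\theta$ modulo $2$, and let both models undo this relabelling. This changes neither the imprecisions nor the equality in distribution. If $\theta$ is drawn uniformly, the relabelled measurements are independent of $(\xi,\zeta,T^*)$, so $(\lambda_1,O)$ and $(\lambda_2,O)$ have the same law. Hence $L(\mu_1)$ and $L(\mu_2)$ have the same average over the finitely many values of $\theta$. For at least one value, $L(\mu_2)\le L(\mu_1)$. \hfill$\square$

\medskip
We finally justify the last paragraph of Section~\ref{s:4}. The measurements $V$ are generated independently of $T^*$, so they can be viewed as an external process whose recording stops at death. The target of~\cite{bouaziz} is then $\int_0^te^{-u}\xi_{k(u)}\,du$. Obtain two models by replacing $\xi$ with $\xi^-$ and $\zeta^-$. The weights are now the integrals of $e^{-u}$ over the parts of the blocks in $[0,t]$. They are nonincreasing in $k$ and at most $h$, and their sum over $k\ge2$ is at least $(t-h)_+/e$. By~\eqref{eq:lag} and~\eqref{eq:far}, the imprecisions are at most $\varepsilon$ and at least $(1-o(1))/\{6\pi e^2\log^2(1/\varepsilon)\}$, respectively. For the predictions up to $T^*$, the equality in distribution and the relabelling argument are unchanged.

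\subsection{Proof of Proposition~\ref{p:4}}

We extend functions on $[0,1]$ by zero. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathbb R)$, and $\widehat f(\omega)=\int f(t)e^{-i\omega t}dt$. Put $\gamma=\log\Omega$ and note that $\Omega\ge2$.

The kernel in the definition of $J$ is $\int_1^\Omega e^{-at}da$ for $t>0$, and its integral is $\gamma$. So $J$ multiplies Fourier transforms by $\pi+\int_1^\Omega da/(a+i\omega)=x(\omega)+iy(\omega)$, where
\begin{equation}\label{eq:xy}
x(\omega)=\pi+\frac12\log\frac{\Omega^2+\omega^2}{1+\omega^2},\qquad|y(\omega)|\le\frac\pi2\le\frac{x(\omega)}2.
\end{equation}
The proof rests on the fact that $x$ has order $\gamma$ at low frequencies while $y$ stays bounded.

\medskip\noindent\emph{An approximate decomposition.} For a model $\mu$, define
\[
q=Y\lambda^*,\qquad\delta=Y(\lambda-\lambda^*),\qquad Q(\mu)=\frac1{2\pi}\int_{\mathbb R}x^2\,|\widehat\delta|^2\,d\omega.
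\]
The process $J^2\lambda$ is bounded and predictable, and it agrees with $J^2(Y\lambda)$ up to time $C\wedge1$. By independent censoring, $L_\varepsilon(\mu)=\E\langle J^2(q+\delta),\delta-q\rangle$. Hence
\[
L_\varepsilon(\mu)-L_\varepsilon(\mu^*)=\E\big[\langle J^2\delta,\delta\rangle+\langle J^2q,\delta\rangle-\langle J^2\delta,q\rangle\big].
\]
By Plancherel's identity and~\eqref{eq:xy},
\begin{align*}
\langle J^2\delta,\delta\rangle&=\frac1{2\pi}\int(x^2-y^2)|\widehat\delta|^2\,d\omega\ \in\ \big[\tfrac34Q(\mu),\,Q(\mu)\big],\\
\big|\langle J^2q,\delta\rangle-\langle J^2\delta,q\rangle\big|&\le\frac1{2\pi}\int4x|y|\,|\widehat q|\,|\widehat\delta|\,d\omega\le2\pi b\sqrt{Q(\mu)}.
\end{align*}
The quantity $2\pi b\sqrt Q$ is at most $Q/4+4\pi^2b^2$, and also at most $Q+\pi^2b^2$. Consequently
\begin{equation}\label{eq:dec}
\tfrac12\E\,Q(\mu)-4\pi^2b^2\le L_\varepsilon(\mu)-L_\varepsilon(\mu^*)\le2\,\E\,Q(\mu)+\pi^2b^2.
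\end{equation}

\noindent\emph{A lower bound on $Q$.} Let $r=\sqrt{1+\omega^2}$. We claim that $x(\omega)\ge\gamma/r$. If $r\ge\gamma$, this follows from $x\ge\pi$. If $r<\gamma$, it follows from $x\ge\gamma-\log r$ and $\gamma-\gamma/r\ge r-1\ge\log r$.

The function $z(t)=\int_0^te^{-(t-u)}\delta(u)\,du$, for $t\ge0$, has Fourier transform $\widehat\delta/(1+i\omega)$. Thus $Q(\mu)\ge\gamma^2\|z\|^2$. Since $z'+z=\delta$, we have for $t\le1$
\[
(\mu-\mu^*)(t\wedge C)=\int_0^t\delta=z(t)+\int_0^tz,
\]
and the norm of the right-hand side is at most $2\|z\|$. Restricting to $\{C\ge1\}$ and using positivity gives
\begin{equation}\label{eq:Qlow}
\E\,Q(\mu)\ge c\gamma^2\,\Imp(\mu)/4.
\end{equation}

\noindent\emph{An upper bound on $Q$.} Now let $\delta$ correspond to $\nu$. For $|\omega|>\Omega$ we have $x\le\pi+\frac12\log2<4$, so these frequencies contribute at most $16b^2$ to $Q(\nu)$. For $|\omega|\le\Omega$ we have $x\le\pi+\gamma\le2\Omega$. Integration by parts and~\eqref{eq:sup} also give
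\[
|\widehat\delta(\omega)|^2\le(1+|\omega|)^2\sup_{t\le1}\{\nu(t)-\mu^*(t)\}^2\le\frac92\,b\,\Omega^2\int_0^1|\nu-\mu^*|.
\]
Since $\Omega^5\sqrt\varepsilon=1$ and $b\ge1$, we conclude that
\begin{equation}\label{eq:Qup}
\E\,Q(\nu)\le16b^2+\frac{18}\pi\,b\,\Omega^5\sqrt\varepsilon\le22b^2.
\end{equation}

If $L_\varepsilon(\mu)\le L_\varepsilon(\nu)+b^2$, then~\eqref{eq:dec} and~\eqref{eq:Qup} imply $\E\,Q(\mu)\le2(45+5\pi^2)b^2\le200b^2$. By~\eqref{eq:Qlow}, $\Imp(\mu)\le800b^2/(c\gamma^2)$. It remains to substitute $\gamma=\log(1/\varepsilon)/10$. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:5}}

We may assume that $\varepsilon\le1/400$. In the common construction, take $V_k=0$ and independent Bernoulli variables $\xi_k$ with means $p_k$, where $p\in(0,1)^K$. Then $\mu^*=\mu[p]$. For a deterministic $q\in(0,1)^K$, write $L_p(q)$ for the finite value of $L(\mu[q])$.

When $T^*$ lies in block $k$, the predicted path involves only $q_1,\dots,q_k$, and an event occurs with probability $p_k$. Conditioning on $T^*$ therefore gives
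\[
L_p(q)=g_0(q)+\sum_{k=1}^Kp_k\,g_k(q_1,\dots,q_k)
\]
for some real functions $g_0,\dots,g_K$. Since $L$ is proper, $F(p):=L_p(p)=\min_qL_p(q)$ is concave, and
\begin{equation}\label{eq:super}
F(p)\le L_p(q)=F(q)+\sum_k(p_k-q_k)\,g_k(q_1,\dots,q_k).
\end{equation}
In other words, $(g_1,\dots,g_K)$ is a supergradient of $F$ at $q$.

On an open interval, the increments of a concave function are the integrals of any choice of its supergradients. Move the coordinates of $p$ to $1/2$ one at a time, starting with the first. This gives
\[
F(p)=F(\tfrac12,\dots,\tfrac12)+\sum_kF_k(p_k),\qquad F_k(x)=\int_{1/2}^xg_k(\tfrac12,\dots,\tfrac12,y)\,dy.
\]
Each $F_k$ is concave, hence differentiable outside a countable set. Choose $\theta\in(1/4,1/2)$ such that all the $F_k$ are differentiable at $1/2\pm\theta$. For $q\in\{1/2-\theta,1/2+\theta\}^K$, we must then have $g_k(q_1,\dots,q_k)=F_k'(q_k)$. By~\eqref{eq:super}, on this set $L_p(q)$ is a sum of functions of the single coordinates $q_k$.

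Now fix $p=(1/2,\dots,1/2)$. The sum of $L_p$ over the two constant vectors in this set equals its sum over the two alternating vectors. So some constant vector defines a model $\mu_2$, and some alternating vector a model $\mu_1$, with $L(\mu_2)\le L(\mu_1)$. The weights $w_k$ are nonincreasing, so $|\mu_1-\mu^*|\le\theta h\le\sqrt\varepsilon$. On the other hand,
\[
\Imp(\mu_2)=\theta^2\,\E\int_0^1(t\wedge T^*)^2\,dt\ge\frac{\theta^2}{3e}\ge\frac1{140}.
\]
This proves the first assertion.

Suppose finally that $L$ and $\psi$ have the property in the second assertion. Taking $\nu=\mu[p]$ and letting $\varepsilon\to0$, we see that $L_p(q)\le L_p(p)$ forces $\Imp(\mu[q])=0$, that is, $q=p$. Thus $L_p(p)=\min_qL_p(q)$ for every $K$ and $p$. This was the only use of properness above, so the first assertion applies to $L$. It gives $\psi(\varepsilon)\ge1/140$ for every $\varepsilon>0$, a contradiction. \hfill$\square$

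\end{document}
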